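# The Exact Minimax Regret of Adversarial Budget-Constrained Bandits with Multiple Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adversarial multi-armed bandit problem in which $K$ out of $N$ arms are played per round, costs lie in $[c_{\min},1]$, and play continues until a budget $B$ is exhausted. Zhou and Tomlin (2018) state a regret bound of order $\sqrt{NB\log(N/K)}$ for this problem. We show that no algorithm satisfies such a bound, and we determine the true minimax regret, including its leading constant. For all $1\le K<N$ and $0<c_{\min}<1$, it equals $\kappa B/c_{\min}+O(B^{2/3})$ for an explicit $\kappa>0$. If $K\le N/2$, then $\kappa=(1-c_{\min})/4$ for $c_{\min}\ge 1/3$, and $\kappa=3-2\sqrt2$ for $c_{\min}\le 1-1/\sqrt2$.

We also identify when a square-root rate is possible. For $K\le N/2$ and large budgets, the minimax regret is $\Theta\big((1-c_{\min})B/c_{\min}+\sqrt{NB/c_{\min}}\big)$ with universal constants.

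## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem (Auer et al. 2002), a player repeatedly selects arms whose rewards were fixed in advance by an adversary. Over a given number of rounds, the player can earn as much as the best fixed arm up to a square-root term. In applications such as advertising, however, several arms are played at once, each play has a price, and the game lasts only as long as the money does.

Zhou and Tomlin (2018) formulated the adversarial problem with these features and regard its analysis as their main contribution. They state an upper bound of $O(\sqrt{NB\log(N/K)})$ and a lower bound of $\Omega((1-K/N)^2\sqrt{NB/K})$. This suggests that only the dependence on $N$ and $K$ remains to be settled.

We show that the growth in $B$ is itself different. An expensive arm shortens the game, and the player cannot know what the forfeited rounds would have paid. This forces linear regret even if all costs are constant and known, so the upper bound above is false. Our main contribution is an algorithm that matches the resulting lower bound *including the constant*, for every $N$, $K$ and $c_{\min}$. A second algorithm gives a square-root bound whenever the optimal arms are nearly as cheap as the cheapest ones. We do not revisit the stochastic setting.

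### Related Work

For $K=1$, Rangi, Franceschetti, and Tran-Thanh (2019) state an upper bound of $O(\sqrt{NB\log N})$ and a lower bound of $\Omega(\sqrt{NB})$. On this basis, the model with one resource and no time horizon has been described as an easy case of adversarial bandits with knapsacks, in which sublinear regret is attainable (Immorlica et al. 2019, Section 2.1; Slivkins 2019, Chapter 10; Fikioris and Tardos 2023). Our lower bound rules this out.

With a time horizon and a free null arm, linear regret is known to be unavoidable (Balseiro and Gur 2019; Immorlica et al. 2019). Our lower bound adapts the two-instance "spend or save" example of Immorlica et al. Earlier, Mannor and Shimkin (2008) proved a related impossibility for the reward per unit time in games with variable stage duration, and applied approachability to those games. Positive results for adversarial knapsacks concern competitive ratios (Immorlica et al. 2019; Castiglioni, Celli, and Kroer 2022; Fikioris and Tardos 2023) or benchmarks that stay close to a spending schedule (Braverman et al. 2025, 2026). To our knowledge, none of them determines the minimax regret in the present model.

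Our main algorithm uses Blackwell's (1956) approachability, implemented with exponential weights (see Abernethy, Bartlett, and Hazan 2011). Randomizing between eager and selective behavior is familiar from online knapsack problems (Ma, Simchi-Levi, and Zhao 2019). The new part is the system of inequalities to be approached and the proof that it is feasible at the optimal constant. Our second algorithm combines the semi-bandit method of Zimmert, Luo, and Wei (2019) with a Lagrangian price that compensates for early stopping, as in Castiglioni, Celli, and Kroer (2022).

## 2 Main Results

We define the game in Section 2.1 and then state the upper and lower bounds. Table 1 compares them with earlier statements. The proofs are in Section 3, and three technical lemmas are proved in the Appendix. Throughout, $c$ abbreviates $c_{\min}$.

| Algorithm | Upper bound | Lower bound | Authors |
|---|---|---|---|
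| `Exp3.M.B` | $O(\sqrt{NB\log(N/K)})$, refuted here | $\Omega(\sqrt{NB/K})$ | Zhou and Tomlin (2018) |
| `EXP3.BwK` ($K=1$) | $O(\sqrt{NB\log N})$, refuted here | $\Omega(\sqrt{NB})$ | Rangi et al. (2019) |
| `TwoPlan.M.B` | $\kappa B/c+O(B^{2/3})$ | $\kappa B/c-K$ | This paper |
| `Price.M.B` ($c\ge\frac12$) | $O((1-c)B+\sqrt{NB})$ | $\Omega((1-c)B+\sqrt{NB})$ | This paper |

*Table 1: Regret bounds for $K\le N/2$ and large $B$. The first two rows treat $c$ as a constant.*

### 2.1 Adversarial Setting

Let $1\le K<N$ and $0<c<1$, and let $\mathcal S$ be the family of $K$-subsets of $[N]$. An oblivious adversary fixes rewards $r_i(t)\in[0,1]$ and costs $c_i(t)\in[c,1]$. In round $t$ the player selects $a_t\in\mathcal S$ and observes the rewards and costs of these arms. If their total cost exceeds the remaining budget, the game ends and the round earns nothing. Otherwise the player pays the costs and collects the rewards.

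Let $G_{\mathcal A}$ be the gain of algorithm $\mathcal A$. Let $G_{\max}$ be the largest gain obtained by playing one fixed set until its budget runs out. We denote such a set by $a^*$, and the number of rounds it pays for by $\tau^*$. The regret is $\mathcal R=G_{\max}-\mathbb E[G_{\mathcal A}]$. The minimax regret $\mathcal R^*$ is the infimum over algorithms of the supremum of $\mathcal R$ over instances.

Define
$$T=\frac{B}{Kc},\qquad n=\lfloor T\rfloor,\qquad m=\min(K,N-K),\qquad \sigma=\frac mK,\qquad \rho=\sigma\,\frac{1-c}{c}.$$
At most $n$ rounds can be paid for. Let $\lambda_*=\sqrt{\sigma^2+\sigma}-\sigma\in(0,\frac12)$, and let $\lambda_0$ be the point of $[\lambda_*,\frac12]$ closest to $c/(1-c)$. Put
$$\kappa=\frac{(1-2\lambda_0)\sigma+\lambda_0^2\rho}{1+\rho}.\tag{1}$$
Theorems 1 and 3 below show that, for all $N$, $K$ and $c$,
$$\boxed{\ \lim_{B\to\infty}\frac{\mathcal R^*}{B/c}=\kappa.\ }$$
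For $K\le N/2$, formula (1) reads
$$\kappa=\begin{cases}(1-c)/4,& 1/3\le c<1,\\ c(1-2c)/(1-c),& 1-1/\sqrt2\le c\le 1/3,\\ 3-2\sqrt2,& 0<c\le 1-1/\sqrt2.\end{cases}$$

We identify sets with their indicator vectors and write $P$ for the convex hull of $\mathcal S$. For an outcome $z=(r_i,c_i)_{i\in[N]}$ and $x\in\mathbb R^N$, the normalized reward and cost are
$$r(x)=\frac1K\sum_i x_ir_i,\qquad w(x)=\frac1{Kc}\sum_i x_ic_i .$$
A subscript $t$ refers to the outcome of round $t$. In these units the budget is $T$. Two sets in $\mathcal S$ differ by exchanging at most $m$ arms. Hence, for every $z\in\mathcal Z=([0,1]\times[c,1])^N$ and $a,b\in\mathcal S$,
$$0\le r(a)\le1\le w(a)\le 1/c,\qquad |r(a)-r(b)|\le\sigma,\qquad |w(a)-w(b)|\le\rho.\tag{2}$$

### 2.2 Upper Bounds on the Regret

Algorithm `TwoPlan.M.B` maintains a fast spending plan $x_t$ and a slow one $y_t$. A single coin toss decides which plan is executed, with probability $d$ for the fast one. We set
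$$\mu=\min\Big(\frac14,\frac{\sigma}{1+\sigma}\Big),\qquad d=\begin{cases}1/4&\text{if }\mu=1/4,\\0&\text{otherwise.}\end{cases}$$
The fast plan also serves as a clock, even when $d=0$. An indicator $\chi$ equals $1$ until this plan has used up its estimated budget. Afterwards $\chi=0$ and $x=0$.

For $\chi\in\{0,1\}$ and $(x,y)\in\chi P\times P$, let $\bar x=dx+(1-d)y$. We define $J=3\binom NK+1$ *tests*, where $a$ ranges over $\mathcal S$:
$$\begin{aligned}
f_0&=\chi\,[w(y)-w(x)],\\
f_{1,a}&=\chi\,[r(a)-r(\bar x)-\kappa w(a)],\\
f_{2,a}&=r(a)-r(\bar x)-\mu w(a)+(\mu-\kappa)w(x),\\
f_{3,a}&=r(a)-r(\bar x)-w(a)+w(\bar x)-\kappa w(x).
\end{aligned}\tag{3}$$
Each $f_j=f_j(\chi,x,y;z)$ is affine in $(x,y)$ and linear in $z$. The algorithm keeps the running sum of every test from rising much above zero. Test $f_0$ makes the fast plan run out first. The other three control the regret when $a$ runs out before both plans, between them, or after both.

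> **Algorithm 1: `TwoPlan.M.B`**
>
> **Initialize:** $\gamma=\big(N\log J/(KT)\big)^{1/3}$ and $\eta=\gamma^2Kc/(3N)$. If $\gamma>1$, play arbitrarily. Otherwise choose mode *fast* with probability $d$ and mode *slow* with probability $1-d$.
>
> For $t=1,2,\dots$, until the game ends:
>
> 1. Set $\chi_t=1$ if $\sum_{s<t}\hat w_s(x_s)<T$, and $\chi_t=0$ otherwise.
> 2. Let $q_t$ be the distribution on tests with $q_t(j)\propto\exp\big(\eta\sum_{s<t}\hat f_j(s)\big)$.
> 3. Find $(x_t,y_t)\in\chi_tP\times P$ with $\sum_jq_t(j)f_j(\chi_t,x_t,y_t;z)\le0$ for all $z\in\mathcal Z$.
> 4. With probability $\gamma$, play a uniformly random $a_t\in\mathcal S$ and set $\hat z_i(t)=\frac{N}{\gamma K}\,(r_i(t),c_i(t))\,\mathbf 1(i\in a_t)$.
> 5. Otherwise set $\hat z(t)=0$ and play a random set. Its mean is $x_t$ if the mode is fast and $\chi_t=1$, and $y_t$ in all other cases.
> 6. Let $\hat r_t$, $\hat w_t$ and $\hat f_j(t)$ be $r$, $w$ and $f_j(\chi_t,x_t,y_t;\cdot)$ evaluated at $\hat z(t)$.

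We show in Section 3 that line 3 always has a solution. Finding it is a linear program of size $O(N)$. Its coefficients are marginals of $q_t$, which can be computed with elementary symmetric polynomials. Line 5 can be implemented by dependent rounding (Gandhi et al. 2006).

**Theorem 1.** *For every $B>0$ and every instance, `TwoPlan.M.B` achieves*
$$\mathcal R\le\frac{\kappa B}{c}+800\,c^{-5/3}(N\log J)^{1/3}B^{2/3},$$
*where $\log J=O(K\log(eN/K))$.*

When $c$ is very close to $1$, the second term dominates and a simpler method does better. Let
$$\Psi=\begin{cases}\sqrt{NKT}=\sqrt{NB/c},&K\le N/2,\\ m\sqrt{T\log(N/m)}+K\log(N/m),&K>N/2.\end{cases}$$
We use the following result of Zimmert, Luo, and Wei (2019, Theorem 3). In the $K$-out-of-$N$ semi-bandit game without a budget, with adaptively chosen losses in $[-1,1]$, their algorithm has expected regret at most $C\Psi$ over $n$ rounds against each fixed set. Here $C$ is universal, and the summand $K\log(N/m)$ covers an additive term in their analysis. Algorithm `Price.M.B` runs their method on the losses $c_i(t)-c\,r_i(t)\in[0,1]$.

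**Theorem 2.** *Let $V=\sum_{t\le\tau^*}\big(\sum_{i\in a^*}c_i(t)-\min_{a\in\mathcal S}\sum_{i\in a}c_i(t)\big)$ be the excess cost of the optimal set. Then $V\le\rho B/(1+\rho)$, and `Price.M.B` achieves*
$$\mathcal R\le\frac{V+C\Psi}{c}+K .$$

### 2.3 Lower Bound on the Regret

**Theorem 3.** *For every $B>0$ there are two instances such that every algorithm has*
$$\mathcal R\ge\frac{\kappa B}{c}-K$$
*on one of them. The two instances have the same time-invariant costs. The bound holds even if the player sees the current rewards and costs of all arms before choosing.*

Linear regret persists under Assumption 1 of Zhou and Tomlin (2018), which requires rewards to be at least as large as costs.

**Example.** Let $N=2$, $K=1$, $c<1/4$ and $B\in\mathbb N$. The arms always cost $1/4$ and $1/2$. In the first $2B$ rounds they pay $1/4$ and $3/4$, respectively. Let $X$ be the expected number of plays of the second arm in these rounds.

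- If all later rewards equal the costs, the second arm earns $3B/2$ and the player at most $B+X/4$.
- If all later rewards equal $1$, the first arm earns $5B/2$ and the player at most $5B/2-X/2$.

One of the two regrets is therefore at least $\frac23(B/2-X/4)+\frac13(X/2)=B/3$.

This contradicts Theorem 2, Proposition 1 and (with $\delta=1/B$) Theorem 5 of Zhou and Tomlin (2018). The proof of their Theorem 2 derives an inequality over a common horizon and then cuts its two sides off at different stopping times, which does not preserve it. The example also contradicts the adversarial upper bound of Rangi et al. (2019). The argument in the arXiv version of that paper takes the two stopping times to differ by an amount independent of $B$.

**Corollary 1.** *If $K\le N/2$ and $T$ exceeds a threshold depending only on $N$, then, with universal constants,*
$$\mathcal R^*=\Theta\Big(\frac{(1-c)B}{c}+\sqrt{\frac{NB}{c}}\Big).$$

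In this range, and for $c\ge1/2$, regret $O(\sqrt{NB})$ is thus attainable exactly when $1-c=O(\sqrt{N/B})$. No logarithmic factor is needed in that case.

## 3 Proofs

We begin with the properties of $\kappa$ that the proofs use.

**Lemma 1.**

*(a) We have $0<\kappa\le\lambda_0^2$ and $\kappa\le\mu\le\frac34\lambda_0$.*

*(b) With $v_0=\min(\rho,\sigma/\lambda_0)$, we have $\kappa=\lambda_0(1-\lambda_0)v_0/(1+v_0)$.*

### Proof of Theorem 1

The proof rests on two further lemmas. The first is the central step. It says that a player who knew the current outcome could pass all tests at once.

**Lemma 2.** *For every $\chi\in\{0,1\}$ and $z\in\mathcal Z$ there is a pair $(x,y)\in\chi P\times P$ with $f_j(\chi,x,y;z)\le0$ for all $j$.*

It follows that $\max_z\min_{x,y}\sum_jq_t(j)f_j\le0$. The objective is affine in $(x,y)$ and in $z$, and both domains are compact and convex. By the minimax theorem, line 3 has a solution.

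Let $\varepsilon=\gamma T/c$, so that $K\varepsilon=c^{-5/3}(N\log J)^{1/3}B^{2/3}$. If $\gamma>1$, then $K\varepsilon\ge KT\ge G_{\max}$ and the theorem is trivial. Assume $\gamma\le1$. Since $\gamma^3T\ge1$, we then have $T\ge1$ and $\varepsilon\ge\sqrt T/c\ge1/c$.

For the analysis, let the algorithm run for $n$ rounds regardless of the budget. The actual game agrees with this run until it ends. The plans depend only on the exploration rounds (line 4), so we can couple the two modes to have the same plans. Write $f_j(t)$ for the value of test $j$ at the true outcome of round $t$. All maxima over $t$ below range over $0\le t\le n$.

**Lemma 3.** *For each fixed test $j$,*
$$\mathbb E\max_t\sum_{s\le t}f_j(s)\le18\varepsilon.\qquad\text{Moreover,}\qquad \mathbb E\max_t\Big|\sum_{s\le t}\big(\hat w_s(x_s)-w_s(x_s)\big)\Big|\le2\varepsilon .$$

**Step 1: One error variable.** Let $a_s^x$ and $a_s^y$ be the sets played in the fast and slow modes. Consider the four sums
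$$\sum_{s\le t}\chi_sr_s(a^x_s-x_s),\quad\sum_{s\le t}\chi_sw_s(a^x_s-x_s),\quad\sum_{s\le t}r_s(a^y_s-y_s),\quad\sum_{s\le t}w_s(a^y_s-y_s).$$
Each summand has conditional mean at most $\gamma/c$ in absolute value, and conditional variance at most $1/c^2$. By Doob's inequality, the maximal absolute value of each sum has expectation at most $\gamma T/c+2\sqrt T/c\le3\varepsilon$.

Let $Z$ be the sum of the following nonnegative terms:

- the constant $1/c$;
- the four maximal absolute values just considered;
- the first maximum in Lemma 3, for each of the tests $0$, $(1,a^*)$, $(2,a^*)$ and $(3,a^*)$;
- the second maximum in Lemma 3.

The set $a^*$ is not random, so $\mathbb EZ\le(1+12+72+2)\varepsilon=87\varepsilon$.

**Step 2: Spending.** Put $R_x(t)=\sum_{s\le t}r_s(x_s)$ and $C_x(t)=\sum_{s\le t}w_s(x_s)$. Define $R_y,C_y$, $\bar R,\bar C$ and $R_*,C_*$ in the same way from $y_s$, $\bar x_s$ and $a^*$. Then $G_{\max}=KR_*(\tau^*)$ and $C_*(\tau^*)\le T$.

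Let $\tau_1$ be the last round $t\le n$ with $\chi_t=1$. After $\tau_1$, both $R_x$ and $C_x$ are constant. Line 1 of the algorithm and test $f_0$ give
$$C_x(t)\le T+2Z\ \text{ for all }t,\qquad C_y(t)\le T+3Z\ \text{ for }t\le\tau_1.\tag{4}$$
If $\tau_1<n$, line 1 also gives
$$C_x(t)\ge T-Z\ \text{ for }t\ge\tau_1.\tag{5}$$

**Step 3: Comparison with $a^*$.** We claim that there is a random time $t\le n$ with
$$C_y(t)\le T+3Z\qquad\text{and}\qquad R_*(\tau^*)\le\bar R(t)+\kappa T+3Z.\tag{6}$$

*Case 1: $\tau^*\le\tau_1$.* Take $t=\tau^*$. The first inequality is (4). Test $(1,a^*)$ gives $R_*(t)-\bar R(t)\le\kappa C_*(t)+Z\le\kappa T+Z$.

*Case 2: $\tau_1<\tau^*$ and $C_y(\tau^*)\le T$.* Take $t=\tau^*$. Test $(2,a^*)$, inequality (5) and $\kappa\le\mu$ give
$$R_*(t)-\bar R(t)\le\mu T-(\mu-\kappa)(T-Z)+Z\le\kappa T+2Z.$$

*Case 3: $\tau_1<\tau^*$ and $C_y(\tau^*)>T$.* Let $t$ be the first round in $[\tau_1,\tau^*]$ with $C_y(t)>T$. If $t=\tau_1$, the first inequality is (4). Otherwise $C_y(t)\le T+1/c$. By (5), $\bar C(t)\ge T-Z$. Since $r\le w$, the set $a^*$ earns at most $T-C_*(t)$ after round $t$. Test $(3,a^*)$ and (4) therefore give
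$$\begin{aligned}
R_*(\tau^*)&\le R_*(t)-C_*(t)+T\\
&\le\bar R(t)+T-\bar C(t)+\kappa C_x(t)+Z\\
&\le\bar R(t)+\kappa T+3Z,
\end{aligned}$$
where we used $\kappa\le1/4$. This proves (6).

**Step 4: The actual gain.** Any sequence of sets $b_1,\dots,b_t$ earns, in normalized units, at least
$$\sum_{s\le t}r_s(b_s)-\Big(\sum_{s\le t}w_s(b_s)-T\Big)_+-1.\tag{7}$$
Indeed, if $k\le t$ is the first unpaid round, then the lost reward is at most $t-k+1$, while the total cost exceeds $T$ by more than $t-k$.

Apply (7) to the slow mode up to the time $t$ of (6), and to the fast mode up to $\min(t,\tau_1)$. By (4), (6) and Step 1, the played sets cost at most $T+4Z$ in both modes. As $Z\ge1$, the normalized gains are at least $R_y(t)-6Z$ and $R_x(t)-6Z$, respectively. Averaging over the mode and using (6),
$$\frac{\mathbb E[G_{\mathcal A}]}{K}\ge\mathbb E[\bar R(t)-6Z]\ge\frac{G_{\max}}K-\kappa T-9\,\mathbb EZ.$$
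Since $9\cdot87\le800$ and $KT=B/c$, the theorem follows. ∎

### Proof of Theorem 2

By (2), $w_t(a^*)\le(1+\rho)\min_aw_t(a)$. Hence $w_t(a^*)-\min_aw_t(a)\le\frac{\rho}{1+\rho}w_t(a^*)$. Summing over $t\le\tau^*$ gives the bound on $V$.

Let $\tau$ be the first round that the algorithm cannot pay for, and let $\tau'=\min(\tau,\tau^*)\le n$. Replace all losses after round $\tau'$ by zero. This is a valid adaptive adversary, because the event $\{t\le\tau'\}$ is determined before round $t$. Up to round $\tau'$, the loss of a set $a$ is $Kc\,(w_t-r_t)(a)$. Thus
$$\Lambda=\sum_{t\le\tau'}\big[(r_t-w_t)(a^*)-(r_t-w_t)(a_t)\big]\quad\text{satisfies}\quad\mathbb E\Lambda\le\frac{C\Psi}{Kc}.$$

If $\tau\le\tau^*$, then $\sum_{t\le\tau}w_t(a_t)>T$. Since $r\le w$,
$$\frac{G_{\max}}K\le\sum_{t\le\tau}(r_t-w_t)(a^*)+T\le\Lambda+\sum_{t\le\tau}r_t(a_t)\le\Lambda+\frac{G_{\mathcal A}}K+1 .$$
If $\tau>\tau^*$, the algorithm collects its rewards in all rounds up to $\tau^*$, so
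$$\frac{G_{\max}-G_{\mathcal A}}K\le\Lambda+\sum_{t\le\tau^*}w_t(a^*-a_t)\le\Lambda+\frac V{Kc}.$$
In both cases $G_{\max}-G_{\mathcal A}\le K\Lambda+V/c+K$. Taking expectations completes the proof. ∎

### Proof of Theorem 3

Take $v_0$ from Lemma 1 and let $u_0=\lambda_0v_0\le\sigma$. Call $m$ of the arms *expensive* and give them the constant cost $c(1+v_0/\sigma)\le1$. The remaining $N-m\ge K$ arms are *cheap* and cost $c$.

In the first $H=\lfloor T/(1+v_0)\rfloor$ rounds, expensive arms pay $u_0/\sigma$ and cheap arms pay $0$. A set with $k$ expensive arms then has $r=u_0k/m$ and $w=1+v_0k/m$. In particular, every algorithm can pay for these rounds. After round $H$, all rewards equal $0$ in instance 0 and equal $1$ in instance 1.

Let $mX$ be the expected number of plays of expensive arms in the first $H$ rounds. It is the same in both instances. Denote the two regrets by $\mathcal R_0$ and $\mathcal R_1$.

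In instance 0, a set containing all expensive arms has normalized gain $u_0H$, so
$$\mathcal R_0/K\ge u_0(H-X).$$
In instance 1, a set of cheap arms has normalized gain $n-H\ge T-H-1$. The algorithm has expected remaining budget $T-H-v_0X$ after round $H$, and it cannot earn more than this amount afterwards. Therefore
$$\mathcal R_1/K\ge(v_0-u_0)X-1.$$
We combine these inequalities with weights $1-\lambda_0$ and $\lambda_0$, which cancels $X$. By Lemma 1(b) and $u_0\le1$,
$$\frac{\max(\mathcal R_0,\mathcal R_1)}K\ge\lambda_0(1-\lambda_0)v_0H-\lambda_0\ge\kappa T-(1-\lambda_0)u_0-\lambda_0\ge\kappa T-1.\qquad∎$$

### Proof of Corollary 1

Here $\rho/(1+\rho)=1-c$, and $K\le\sqrt{NB/c}$ for $T\ge1$. For $c\ge1/2$, the upper bound follows from Theorem 2. For $c<1/2$, it follows from $\mathcal R\le B/c\le2(1-c)B/c$.

If all costs equal $c$, the problem is the ordinary semi-bandit game with $n$ rounds. For $K\le N/2$ and large $n$, that game has minimax regret $\Omega(\sqrt{NKn})$ (Audibert, Bubeck, and Lugosi 2014; Lattimore et al. 2018). Hence $\mathcal R^*=\Omega(\sqrt{NB/c})$, and in particular $K=O(\mathcal R^*)$. The explicit formula for $\kappa$ gives $\kappa\ge(1-c)/6$. By Theorem 3, $(1-c)B/c\le6(\mathcal R^*+K)=O(\mathcal R^*)$. ∎

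## 4 Discussion and Conclusion

We determined the first-order minimax regret of the adversarial budget-constrained MAB problem with multiple plays, for all numbers of arms and plays and all cost ranges. The worst case needs only constant costs and one unknown bit, namely whether the late rounds are valuable. Arbitrary variation of the costs and semi-bandit feedback add only lower-order terms.

Two questions remain open. First, we have not determined the second-order term. The exponent $2/3$ comes from the exploration rounds that let each mode simulate the other, and we do not know whether it can be lowered to $1/2$. Second, Theorem 1 relies on an oblivious adversary, who cannot react to the initial coin toss. The optimal constant against an adaptive adversary, or for guarantees that hold with high probability, may be larger.

## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

(a) The quadratic $Q(\lambda)=((1-2\lambda)\sigma+\lambda^2\rho)/(1+\rho)$ has its minimum at $\sigma/\rho=c/(1-c)$. So $\kappa=Q(\lambda_0)$ is its minimum over $[\lambda_*,\frac12]$, where it is positive. By definition, $\lambda_*^2=(1-2\lambda_*)\sigma$. This gives
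$$\kappa\le Q(\lambda_*)=\lambda_*^2\le\lambda_0^2\le\frac14\qquad\text{and}\qquad\frac{\sigma}{1+\sigma}=\frac{\lambda_*^2}{(1-\lambda_*)^2}\ge\kappa .$$
Hence $\kappa\le\mu$. If $\lambda_*\ge1/3$, then $\mu\le\frac14\le\frac34\lambda_*$. If $\lambda_*<1/3$, then $\lambda_*/(1-\lambda_*)^2\le\frac34$, and again $\mu\le\frac34\lambda_*$. Finally, $\lambda_*\le\lambda_0$.

(b) Suppose $\sigma/\rho\ge\lambda_*$. Then $v_0=\rho$, and either $\lambda_0=\frac12$ or $\sigma=\lambda_0\rho$. In both cases the numerator of (1) equals $\lambda_0(1-\lambda_0)\rho$.

Suppose instead that $\sigma/\rho<\lambda_*$. Then $\lambda_0=\lambda_*$ and $v_0=\sigma/\lambda_*$. Since $(1-\lambda_*)\sigma=\lambda_*(\lambda_*+\sigma)$,
$$\frac{\lambda_0(1-\lambda_0)v_0}{1+v_0}=\frac{\lambda_*(1-\lambda_*)\sigma}{\lambda_*+\sigma}=\lambda_*^2=\kappa.\qquad∎$$

### Proof of Lemma 2

Fix $z\in\mathcal Z$, and let $a_0$ maximize $r-w$ over $\mathcal S$.

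**The case $\chi=1$.** Consider the convex hull of the points $(w(a),r(a))$ for $a\in\mathcal S$. Starting at $a_0$, follow its upper boundary to the right until $r$ is maximal. This gives sets $a_0,\dots,a_k$, possibly with $k=0$, such that
$$w(a_l-a_{l-1})=v_l>0,\qquad r(a_l-a_{l-1})=\lambda_lv_l,\qquad 1\ge\lambda_1\ge\dots\ge\lambda_k>0 .$$
All sums over $l$ run from $1$ to $k$. By (2), $\sum_lv_l\le\rho$ and $\sum_l\lambda_lv_l\le\sigma$. For $\theta\in[0,1]$, the maximum of $r-\theta w$ is attained on this chain, so
$$\max_{a\in\mathcal S}\,(r-\theta w)(a)=(r-\theta w)(a_0)+\sum_l(\lambda_l-\theta)_+v_l.\tag{8}$$

For a nondecreasing function $\phi:(0,1]\to[0,1]$, the point
$$X_\phi=a_0+\sum_l\phi(\lambda_l)(a_l-a_{l-1})$$
is a convex combination of $a_0,\dots,a_k$, so it lies in $P$. We use the nondecreasing functions
$$p(\lambda)=\Big(2\lambda_0-\frac{\lambda_0^2}{\lambda}\Big)_+,\qquad g=\min\Big(1,\frac p\mu\Big),\qquad h=\frac{(p-d)_+}{1-d},$$
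and choose $x=X_g$ and $y=X_h$. The AM–GM inequality gives $p(\lambda)\le\lambda$. Thus $0\le h\le p\le g\le1$, which proves $f_0\le0$. Since $d\in\{0,\mu\}$, we have $dg+(1-d)h=p$, and hence $\bar x=X_p$.

Substituting into (3) and using (8), we obtain for $i=1,2,3$
$$\max_af_{i,a}=-\kappa w(a_0)+\sum_lF_i(\lambda_l)v_l,$$
where
$$F_1=(\lambda-\kappa)_+-\lambda p,\qquad F_2=(\lambda-\mu)_+-\lambda p+(\mu-\kappa)g,\qquad F_3=(1-\lambda)p-\kappa g .$$
We will show that on $(0,1]$ each $F_i$ is at most
$$\psi(\lambda)=(1-2\lambda_0)\lambda+(\lambda_0^2-\kappa).$$
This suffices. Both coefficients of $\psi$ are nonnegative, so by (1),
$$\sum_l\psi(\lambda_l)v_l\le(1-2\lambda_0)\sigma+(\lambda_0^2-\kappa)\rho=\kappa\le\kappa w(a_0).$$

*Slopes $\lambda\le\lambda_0/2$.* Here $p=g=0$, and $\kappa\le\mu$ shows that each $F_i$ is at most $(\lambda-\kappa)_+$. This is at most $\psi$, because $\psi\ge0$ and $\psi-(\lambda-\kappa)=\lambda_0(\lambda_0-2\lambda)\ge0$.

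*Slopes $\lambda>\lambda_0/2$.* Here $\lambda>\lambda_0^2\ge\kappa$ and $\psi=\lambda-\kappa-\lambda p=F_1$. The inequalities $F_3\le\psi$ and $F_2\le\psi$ become, respectively,
$$p+\kappa(1-g)\le\lambda,\tag{9}$$
$$(\lambda-\mu)_++\mu g+\kappa(1-g)\le\lambda.\tag{10}$$
For $\lambda\ge\mu$, inequality (10) follows from $\kappa\le\mu$. For $\lambda<\mu$, it follows from (9) and $\mu g\le p$. It remains to prove (9).

If $g=1$, then (9) is the inequality $p\le\lambda$. Otherwise $g=p/\mu<1$. Set
$$\beta=\begin{cases}1-\frac32\lambda_0,&\lambda_0\ge3/8,\\ 1-\frac43\lambda_0,&\lambda_0<3/8.\end{cases}$$
In the first case $\mu\le\frac14\le\frac23\lambda_0$. In the second, $\mu\le\frac34\lambda_0$ by Lemma 1. In both cases $\beta>0$ and $1-\lambda_0^2/\mu\le\beta$. Using $\kappa\le\lambda_0^2$ and then AM–GM,
$$\begin{aligned}
p+\kappa(1-g)-\lambda&\le\lambda_0^2+\beta p-\lambda\\
&=\lambda_0^2+2\beta\lambda_0-\Big(\frac{\beta\lambda_0^2}{\lambda}+\lambda\Big)\\
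&\le2\lambda_0\Big(\frac{\lambda_0}2+\beta-\sqrt\beta\Big).
\end{aligned}$$
Finally, $(\lambda_0/2+\beta)^2-\beta$ equals $\lambda_0(\lambda_0-\frac12)$ in the first case and $\lambda_0(\frac{25}{36}\lambda_0-\frac13)$ in the second. Each is nonpositive in its range, which proves (9).

**The case $\chi=0$.** Now $x=0$ and $\bar x=(1-d)y$, and the tests $f_0$ and $f_{1,a}$ vanish.

Suppose first that $d=0$, so that $\mu=\sigma/(1+\sigma)$. Take $y=a_0$. Then $f_{3,a}\le0$ by the choice of $a_0$. The same choice shows that $u=r(a)-r(a_0)$ satisfies $w(a)\ge w(a_0)+u\ge1+u$. Therefore
$$f_{2,a}=u-\mu w(a)\le(1-\mu)u-\mu\le(1-\mu)\sigma-\mu=0.$$

Suppose next that $d=\mu=1/4$. Let $b$ maximize $r-w/4$ over $\mathcal S$, and put
$$u=r(b-a_0),\qquad v=w(b-a_0),\qquad D=w(a_0)-r(a_0).$$
The choices of $a_0$ and $b$ give $v/4\le u\le v$, so $u,v\ge0$. Also $D\ge u$, because $w(a_0)\ge1\ge r(b)$. For $y=a_0+\theta(b-a_0)$ with $\theta\in[0,1]$,
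$$4\max_af_{2,a}=4u-v-3\theta u-D,\qquad 4\max_af_{3,a}=3\theta(v-u)-D.$$
If $v\ge3u$, both expressions are nonpositive for $\theta=0$. Otherwise $u>0$, and we take $\theta=1-v/(3u)$. The first expression then equals $u-D\le0$. The second equals
$$\frac{(3u-v)(v-u)}{u}-D=u-\frac{(v-2u)^2}{u}-D\le0.\qquad∎$$

### Proof of Lemma 3

Let $L=\log J\ge1$ and $M=N/(\gamma Kc)$. The choices of $\gamma$ and $\eta$ give
$$\frac{MT}{c}=\frac{\varepsilon^2}{L},\qquad\eta=\frac{L}{3\varepsilon},\qquad3M\eta=\gamma\le1.\tag{11}$$
Write $\mathbb E_t$ for the expectation conditional on the rounds before $t$. The estimate $\hat z(t)$ is conditionally unbiased, and by linearity so are $\hat w_t(x_t)$ and $\hat f_j(t)$.

For $x\in P\cup\{0\}$ we have $0\le\hat r_t(x)\le\hat w_t(x)\le M$ and $\mathbb E_t\hat w_t(x)\le1/c$. Thus $\mathbb E_t\hat w_t(x_t)^2\le M/c$. Doob's $L^2$ inequality bounds the second expectation in the lemma by $2\sqrt{MT/c}\le2\varepsilon$.

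For the first expectation, we bound the positive and negative terms of (3) separately. This gives
$$|\hat f_j(t)|\le\hat w_t(a)+\hat w_t(x_t)+\hat w_t(y_t),$$
where $a$ is the set belonging to test $j$ (any set if $j=0$). Hence $|\hat f_j(t)|\le3M$ and $\mathbb E_t\hat f_j(t)^2\le9M/c$.

Let $W_t=\sum_j\exp(\eta\sum_{s\le t}\hat f_j(s))$, so that $W_0=J$. By (11), we may apply $e^\xi\le1+\xi+\xi^2$, valid for $\xi\le1$, to obtain
$$\log\frac{W_t}{W_{t-1}}\le\eta\langle q_t,\hat f(t)\rangle+\eta^2\langle q_t,\hat f(t)^2\rangle .$$
We sum these inequalities and use $\log W_t\ge\eta\sum_{s\le t}\hat f_j(s)$. Line 3 of the algorithm guarantees $\langle q_s,f(s)\rangle\le0$. Therefore, for every $t\le n$,
$$\sum_{s\le t}f_j(s)\le\frac L\eta+\eta\sum_{s\le n}\langle q_s,\hat f(s)^2\rangle+\sum_{s\le t}\langle q_s,\hat f(s)-f(s)\rangle+\sum_{s\le t}\big(f_j(s)-\hat f_j(s)\big).$$
By (11), the first two terms have expectation at most $3\varepsilon$ each. The last two are martingales whose increments have conditional variance at most $9M/c$. By Doob's inequality, the maximum of each over $t$ has expectation at most $6\sqrt{MT/c}\le6\varepsilon$. The total is at most $18\varepsilon$. ∎
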